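# Benson Proper Efficiency without a Compact Base: Lagrange Multipliers and Corson's Property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Sach provides a strictly positive multiplier at each Benson properly efficient solution of an ic-cone-convexlike problem, under a constraint qualification and for an ordering cone with a compact base. We replace the compact base by a separation property which is necessary and sufficient for this rule. For a closed pointed convex cone in a Banach space with Corson's property (C), the rule holds if and only if the cone has a base. Conversely, a Banach space has property (C) if the rule holds for all its closed convex cones with nonempty interior and a bounded base. This converse is proved in ZFC for spaces with a Markushevich basis and for uncountable $\ell_2$-powers, and under the Proper Forcing Axiom for all Banach spaces. For the positive cone of a von Neumann algebra with the norm topology, the rule holds exactly when the algebra is $\sigma$-finite.

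**Key Words.** Set-valued maps, Benson proper efficiency, Lagrange multipliers, Kreps–Yan theorem, Corson's property (C).

## 1. Introduction

Let $Y$ and $Z$ be real Hausdorff locally convex spaces, ordered by nonempty convex cones $D$ and $E$. We always suppose that $0\in D\neq\{0\}$. Given set-valued maps $F:Q\to Y$ and $G:Q\to Z$ with nonempty values, consider the problem

$$\text{(P)}\qquad \min F(x),\quad\text{s.t.}\quad x\in V:=\{x'\in Q: G(x')\cap(-E)\neq\emptyset\}.$$

Sach (Ref. 1, Theorem 3.3) showed that a Benson properly efficient solution of (P) has a Lagrange multiplier whose $Y^*$-component is strictly positive on $D\setminus\{0\}$. His hypotheses are ic-cone-convexlikeness, a constraint qualification, and the existence of a compact base of $D$. Earlier rules are found in Refs. 2–4. Scalarization under relaxed hypotheses on the base is studied in Ref. 5, and set-valued multipliers for cones with a bounded base are obtained in Ref. 6.

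A compact base is a severe requirement: it excludes the positive cone of every infinite-dimensional $L_p$ space. Strictly positive separating functionals can be obtained without compactness by the exhaustion method of Kreps and Yan (Refs. 7–9). The results closest to ours are due to Rokhlin. He proved the Kreps–Yan separation theorem for closed cones with a base in weakly Lindelöf Banach spaces (Ref. 10), and for the positive cones of Banach ideal spaces over $\sigma$-finite measures (Refs. 10–11). That theorem fails in $\ell_1(\mathbb R_+)$ (Ref. 9).

In this paper, we first show that a property of Kreps–Yan type is the exact condition on $D$ under which Sach's rule is valid (Theorems 3.1 and 3.2). This reduction is elementary. The main work is to decide when the property holds, and we obtain the following results.

(a) In a Banach space with Corson's property (C), the rule is valid for a closed pointed convex cone if and only if the cone has a base (Corollary 3.1).

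(b) A Banach space without property (C) contains a closed convex cone, with nonempty interior and a bounded base, for which the rule fails. This is proved in ZFC for spaces with a Markushevich basis and for uncountable $\ell_2$-powers, and under the Proper Forcing Axiom (PFA) for all Banach spaces (Theorem 4.1).

(c) The rule is valid for natural cones in certain spaces which need not have property (C). These include $\sigma$-finite von Neumann algebras and, over a probability space, $L_\infty$ spaces of functions with values in a separable Banach space (Corollary 3.1).

We use the notation of Ref. 1. Thus, $\operatorname{cone}A=\{\lambda a:\lambda>0,\ a\in A\}$, and $A$ is a cone if $\operatorname{cone}A=A$. The set $A^+$ consists of the continuous linear functionals which are nonnegative on $A$, and $A^{+i}$ of those which are positive on $A\setminus\{0\}$. A base of $D$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $\operatorname{cone}B=D\setminus\{0\}$. A base exists if and only if $D^{+i}\neq\emptyset$. Closures and cluster points in dual spaces are taken in the weak\* topology, and $\omega_1$ is the first uncountable ordinal.

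A Banach space has property (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection (Refs. 12–13). Weakly compactly generated spaces are weakly Lindelöf, and weakly Lindelöf spaces have property (C). The Johnson–Lindenstrauss spaces have property (C) but are not weakly Lindelöf (see Refs. 14–15).

**Theorem 1.1.** See Ref. 13. A Banach space $Y$ has property (C) if and only if, for every bounded convex set $A\subset Y^*$, each point of $\operatorname{cl}A$ lies in the closure of a countable subset of $A$.

## 2. Kreps–Yan Cones

This section introduces the condition which replaces the compact base and gives criteria for it.

**Definition 2.1.** A $D$-gauge is a continuous sublinear function $p:Y\to[0,\infty)$ which vanishes on $-D$ and is positive on $D\setminus\{0\}$. The cone $D$ is a Kreps–Yan cone (shortly, KY-cone) if every $D$-gauge majorizes an element of $D^{+i}$.

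A $D$-gauge satisfies $p(y-d)\le p(y)$ for $d\in D$. Every linear functional $f\le p$ is continuous and belongs to $D^+$.

**Proposition 2.1.** Let $\mathcal C$ be the family of closed convex cones $C\supset D$ with $C\cap(-D)=\{0\}$. Consider the following statements:

(a) $D$ is a KY-cone.

(b) $C^+\cap D^{+i}\ne\emptyset$ for each $C\in\mathcal C$ with $\operatorname{int}C\neq\emptyset$.

(c) $C^+\cap D^{+i}\ne\emptyset$ for each $C\in\mathcal C$.

Then, (a) $\Leftrightarrow$ (b). If $Y$ is normed, all three statements are equivalent.

**Proof.** (a) $\Rightarrow$ (b). Take $e\in\operatorname{int}C$, and let $p$ be the Minkowski functional of $e-C$. Its zero set is $-C$, so $p$ is a $D$-gauge. Any $f\in D^{+i}$ with $f\le p$ lies in $C^+$. In a normed space, the same argument with $p=\operatorname{dist}(\cdot,-C)$ gives (a) $\Rightarrow$ (c). Clearly, (c) $\Rightarrow$ (b).

(b) $\Rightarrow$ (a). Let $p$ be a $D$-gauge. Choose $e\in D$ with $p(e)=1$ and, by the Hahn–Banach theorem, a linear $f_0\le p$ with $f_0(e)=1$. Put

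$$C=\{y:p(-y)\le f_0(y)\}.$$

This closed convex cone contains $D$ and has $e$ as an interior point. If $d\in D$ and $-d\in C$, then $p(d)\le-f_0(d)\le0$, so $d=0$. Hence, there exists $f\in C^+\cap D^{+i}$. For every $y\in Y$,

$$p(y-2p(y)e)\le p(y)\le f_0(2p(y)e-y).$$

Thus, $2p(y)e-y\in C$, which gives $f/(2f(e))\le p$. □

Statement (c) is the Kreps–Yan property of Refs. 9–11.

**Remark 2.1.** If $D$ is closed and pointed in a normed space, then $\operatorname{dist}(\cdot,-D)$ is a $D$-gauge. So, such a cone can be a KY-cone only if it has a base.

**Lemma 2.1.** Let $p$ be a $D$-gauge. Let $L_1,L_2,\dots$ be nonempty convex sets such that $c_n:=\inf_{L_n}p>0$ and $D\setminus\{0\}\subset\bigcup_n\operatorname{cone}L_n$. Then, $p$ majorizes an element of $D^{+i}$.

**Proof.** Separating $L_n$ from the open convex set $\{p<c_n\}$, we find $f_n\in Y^*$ with $f_n\le c_n$ on that set and $f_n\ge c_n$ on $L_n$. By homogeneity, $-p(-y)\le f_n(y)\le p(y)$ for all $y$. Therefore, $f=\sum_n2^{-n}f_n$ is well defined and $f\le p$. All $f_n$ belong to $D^+$, and at each point of $D\setminus\{0\}$ one of them is positive. □

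The next result is the classical exhaustion argument (Refs. 7–10), for which no novelty is claimed.

**Proposition 2.2.** If $Y$ is separable, or if $D\setminus\{0\}$ is Lindelöf in the weak topology, then $D$ is a KY-cone. In particular, this holds if $D$ has a weakly compact base.

**Proof.** Let $p$ be a $D$-gauge. By the Hahn–Banach theorem, the sets $\{f>0\}$, with $f\le p$ linear, cover $D\setminus\{0\}$. They are weakly open. They are also open for the seminorm $p(y)+p(-y)$, whose topology is second countable when $Y$ is separable. In either case, countably many sets $\{f_n>0\}$ cover $D\setminus\{0\}$. Apply Lemma 2.1 with $L_n=\{f_n>1\}$. □

In our general criterion, property (C) is required only of an auxiliary space.

**Theorem 2.1.** Let $B$ be a base of $D$, and let $J$ be an affine map from $B$ into a Banach space $Y_1$ with property (C). Assume that, whenever $(b_n)\subset B$ and $(Jb_n)$ converges in $Y_1$, there exists $u\in D\setminus\{0\}$ such that

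$$u\in\operatorname{cl}\big(\operatorname{conv}\{b_n:n\ge m\}-D\big),\quad\forall m.\tag{1}$$

Then, $D$ is a KY-cone.

**Proof.** Given a $D$-gauge $p$, define closed convex subsets of $Y_1$ by

$$A_n=\operatorname{cl}J(\{b\in B:p(b)\le1/n\}).$$

If one of them is empty, Lemma 2.1 applies with all $L_n$ equal to $B$. So, let all of them be nonempty.

We claim that $\bigcap_nA_n=\emptyset$. Otherwise, there are $b_n\in B$ with $p(b_n)\le1/n$ such that $(Jb_n)$ converges. Since $p\le1/m$ on the set in (1), the corresponding $u$ satisfies $p(u)=0$, which is impossible.

Each $A_n$ is an intersection of closed halfspaces. By property (C), there are closed halfspaces $P_1,P_2,\dots$ with empty intersection, each $P_k$ containing some $A_{n(k)}$. The convex sets $L_k=\{b\in B:Jb\notin P_k\}$ cover $B$, and $p>1/n(k)$ on $L_k$. Apply Lemma 2.1 to the nonempty ones. □

**Corollary 2.1.** In a Banach space with property (C), every closed convex cone with a base is a KY-cone.

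**Proof.** For $g\in D^{+i}$, the base $B=\{d\in D:g(d)=1\}$ is closed. Take for $J$ the identity and for $u$ the limit of $(b_n)$. □

**Corollary 2.2.** Let $\mu$ be a probability measure and let $\mathcal I\subset L_1(\mu)$ be a Banach ideal space, for instance $L_\infty(\mu)$. Let $D_0$ be a closed convex cone with a base in a separable Banach space $Y_0$. Let $Y$ be the space of measurable $Y_0$-valued functions $y$ with $\|y(\cdot)\|\in\mathcal I$, with its natural norm. Then, $D=\{y\in Y:y(\cdot)\in D_0\text{ a.e.}\}$ is a KY-cone.

**Proof.** The space $Y_1=L_1(\mu;Y_0)$ is the closed span of countably many copies of $L_1(\mu)$, so it is weakly compactly generated. Take $g\in D_0^{+i}$, put $B=\{d\in D:\int g\circ d\,d\mu=1\}$, and let $J$ be the inclusion.

Let $b_n\in B$ and $b_n\to b$ in $Y_1$. Then, $b\ne0$ and $b(\cdot)\in D_0$ a.e. By the Egorov theorem, a subsequence converges uniformly on a set of positive measure on which $1/c\le\|b(\cdot)\|\le c$ for some $c>0$. Let $\chi$ be the indicator function of this set. Since $\chi\le2c\|b_n(\cdot)\|$ for some $n$, we have $\chi\in\mathcal I$. Hence, $u:=\chi b\in D\setminus\{0\}$, and $\chi b_n\to u$ in $Y$ along the subsequence. As $\chi b_n\in b_n-D$, we obtain (1). □

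This use of the Egorov theorem comes from Refs. 10 and 16. The next proof uses a variant of the noncommutative Egorov theorem (see Ref. 17, Section II.4).

**Corollary 2.3.** Let $Y$ be the selfadjoint part of a nonzero von Neumann algebra, with the norm topology. Its positive cone $D$ is a KY-cone if and only if the algebra is $\sigma$-finite.

**Proof.** If $D$ is a KY-cone, then $D^{+i}\ne\emptyset$ by Remark 2.1. So, every orthogonal family of nonzero projections is countable; i.e., the algebra is $\sigma$-finite.

Conversely, a $\sigma$-finite algebra has a faithful normal state $\varphi$. Let $Y_1$ be the real Hilbert space obtained by completing $Y$ in the norm $\varphi(y^2)^{1/2}$. Put $B=\{d\in D:\varphi(d)=1\}$, and let $J$ be the inclusion.

Suppose that $(b_n)\subset B$ converges in $Y_1$. Choose $\rho>0$ with $\varphi(b_n^2)\le\rho/2$ for all $n$, and define $b_n'=\min(b_n,\rho)$ by functional calculus. Since $b_n-b_n'\le b_n^2/\rho$, we have $\varphi(b_n')\ge1/2$. Let $z$ be a cluster point of $(b_n')$ in the weak operator topology. Then,

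$$0\le z\le\rho1,\qquad\varphi(z)\ge1/2.\tag{2}$$

Convex sets have the same weak and strong operator closures, and the square root is strongly continuous on bounded sets of positive operators. So, we can choose $z_m\in\operatorname{conv}\{b_n':n\ge m\}$ such that

$$\varphi(c_m)\le4^{-m}/(4\rho),\quad\text{where } c_m=(a_m-a)^2,\quad a_m=z_m^{1/2},\quad a=z^{1/2}.$$

Put $s_n=\sum_{m=1}^n2^mc_m$. The operators $(1+s_n)^{-1}$ decrease strongly to some $r$ with $0\le r\le1$. From $1-(1+s_n)^{-1}\le s_n$ and the normality of $\varphi$, we get

$$\varphi(1-r)\le1/(4\rho).$$

Since $r\le(1+2^mc_m)^{-1}$, we also have

$$(a_m-a)r(a_m-a)\le c_m(1+2^mc_m)^{-1}\le2^{-m}1.$$

Thus, $a_mr^{1/2}\to ar^{1/2}$ in norm, and hence $a_mra_m\to u:=ara$ in norm. The inequalities $a_mra_m\le z_m$ and $b_n'\le b_n$ now give (1).

It remains to see that $u\ne0$. If $u=0$, then $ra=ar=0$, and so

$$z=(1-r)z(1-r)\le\rho(1-r).$$

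This yields $\varphi(z)\le1/4$, contrary to (2). □

**Remark 2.2.** Corollary 2.1 extends the norm topology case of Theorem 1 of Ref. 10 from weakly Lindelöf spaces to spaces with property (C). Corollaries 2.2 and 2.3 are vector-valued and noncommutative versions of the results of Refs. 10–11 on function spaces. The noncommutative separation argument of Ref. 18 concerns weak\* closed cones $C$, whereas here $C$ need only be norm closed.

## 3. Optimization with Kreps–Yan Ordering Cones

Fix $x_0\in V$, $y_0\in F(x_0)$, and $z_0\in G(x_0)\cap(-E)$.

**Definition 3.1.** The pair $(x_0,y_0)$ is Benson properly efficient for (P) if

$$\operatorname{cl}\operatorname{cone}(F(V)-y_0+D)\cap(-D)=\{0\}.$$

For $\beta\in[0,1)$, put

$$S=S_\beta=\operatorname{cone}\Big[\bigcup_{x\in Q}(F(x)-y_0+D)\times(G(x)-\beta z_0+E)\Big].$$

The hypotheses of Ref. 1 read as follows.

**Assumption (A).** For some $\beta\in[0,1)$, the set $\operatorname{int}S$ is convex and $S\subset\operatorname{cl}\operatorname{int}S$.

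**Condition (CQ).** $\operatorname{cl}\operatorname{cone}(G(Q)+E)=Z$.

We shall work with a weaker assumption, which does not require interior points in $Y\times Z$. For $M\subset Y\times Z$, write $M(0)=\{y:(y,0)\in M\}$.

**Assumption (B).** There exist $\beta\in[0,1)$ and a convex cone $M\subset Y\times Z$ such that:

(B1) $S\subset\operatorname{cl}M$ and $M(0)\subset\operatorname{cl}[S(0)]$;

(B2) for each neighborhood $U$ of $0_Y$, the set $\{z:(y,z)\in M\text{ for some }y\in U\}$ is a neighborhood of $0_Z$.

**Proposition 3.1.** Assumption (B) holds in each of the following cases:

(a) Assumption (A) and condition (CQ) hold. In this case, we may take $M$ with $\operatorname{int}[M(0)]\ne\emptyset$.

(b) For $\beta=0$, the set $\operatorname{cl}S$ is convex, and $G(Q)\cap(-\operatorname{int}E)\neq\emptyset$.

(c) $Y$ and $Z$ are Banach spaces, $Q$ lies in a Banach space, $\operatorname{cone}(G(Q)+E)=Z$, and the map $x\mapsto(F(x)+D)\times(G(x)+E)$ has a closed convex graph.

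**Proof.** (a) Take $M=\operatorname{int}S$, so that (B1) holds. The projection of $M$ on $Z$ is nonempty, open, and convex. Suppose that it does not contain $0$. Then, some $z^*\ne0$ is nonnegative on it, and hence on $G(Q)-\beta z_0+E$. It follows that $z^*\in E^+$ and that $z^*(z)\ge\beta z^*(z_0)$ for $z\in G(Q)$. Taking $z=z_0\in-E$, we get $z^*(z_0)=0$. So, $z^*\ge0$ on $G(Q)+E$, contrary to (CQ).

Therefore, the open set $M(0)$ contains a point $\bar y$. Since $(t\bar y,0)$ is an interior point of $M$ for every $t>0$, (B2) holds.

(b) Take $M=\operatorname{cl}S+\{0\}\times\operatorname{int}E$. Clearly, $S\subset\operatorname{cl}M$. If $y\in M(0)$, then a net $(y_i,z_i)$ in $S$ converges to a point of $\{y\}\times(-\operatorname{int}E)$. Eventually $-z_i\in E$, and then $(y_i,0)\in S$. This proves (B1). By hypothesis, there exists $(\bar y,\bar z)\in\operatorname{cl}S$ with $\bar z\in-\operatorname{int}E$. The inclusions $\{t\bar y\}\times(t\bar z+\operatorname{int}E)\subset M$, $t>0$, give (B2).

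(c) Take $\beta=0$ and $M=S$. By the Robinson–Ursescu theorem (see Ref. 19), a map between Banach spaces with closed convex graph is open at each point of its graph whose second component is in the algebraic interior of its range. Regard the graph in (c) as that of a map $(x,y)\mapsto z$. Its range is $G(Q)+E$, and its openness at $((x_0,y_0),0)$ gives (B2). □

The following lemma uses the standard value function argument of convex duality.

**Lemma 3.1.** Under Assumption (B), the set $C=\operatorname{cl}[S(0)]$ equals $\operatorname{cl}[M(0)]$ and is a convex cone. For each $y^*\in C^+$, there exists $z^*\in Z^*$ with $(y^*,z^*)\in S^+$.

**Proof.** Let $y^*\in M(0)^+$ and put

$$v(z)=\inf\{y^*(y):(y,z)\in M\}.$$

By (B2) and homogeneity, the infimum is taken over a nonempty set for every $z$. If $(y,z)$ and $(y',-z)$ are in $M$, then $y^*(y)\ge-y^*(y')$. So, $v$ is finite and sublinear. By (B2), it is bounded above near $0$, hence continuous. Choose $z^*\in Z^*$ with $-z^*\le v$. Then, $(y^*,z^*)\in M^+\subset S^+$.

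In particular, $M(0)^+\subset S(0)^+$. The bipolar theorem gives $S(0)\subset\operatorname{cl}[M(0)]$, and (B1) completes the proof. □

**Theorem 3.1.** Let $D$ be a KY-cone. Suppose either that Assumption (A) and condition (CQ) hold, or that $Y$ is normed and Assumption (B) holds. Let $(x_0,y_0)$ be Benson properly efficient for (P). Then:

(i) There exists $(y_0^*,z_0^*)\in D^{+i}\times E^+$ such that

$$y_0^*(y)+z_0^*(z)\ge y_0^*(y_0),\quad\forall x\in Q,\ y\in F(x),\ z\in G(x),\tag{3}$$

$$z_0^*(z)=0,\quad\forall z\in G(x_0)\cap(-\operatorname{cl}E).\tag{4}$$

(ii) There exists a continuous linear map $T_0:Z\to Y$, with $T_0(E)\subset D$ and $T_0=0$ on $G(x_0)\cap(-\operatorname{cl}E)$, such that $(x_0,y_0)$ is Benson properly efficient for the problem of minimizing $F(x)+T_0(G(x))$ over $Q$.

**Proof.** Assumption (B) holds in both cases. We first check that

$$D\subset S(0)\subset\operatorname{cone}(F(V)-y_0+D).\tag{5}$$

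For the first inclusion, take $x=x_0$ and note that $-(1-\beta)z_0\in E$. For the second, note that $0\in G(x)-\beta z_0+E$ implies $x\in V$.

By (5) and Lemma 3.1, $C=\operatorname{cl}[S(0)]$ is a closed convex cone with $D\subset C$ and $C\cap(-D)=\{0\}$. Either $\operatorname{int}C\neq\emptyset$, by Proposition 3.1(a), or $Y$ is normed. So, Proposition 2.1 provides $y_0^*\in C^+\cap D^{+i}$, and Lemma 3.1 provides $z_0^*$ with $(y_0^*,z_0^*)\in S^+$. Since $E$ is a cone, it follows that $z_0^*\in E^+$ and

$$y_0^*(y-y_0)+z_0^*(z-\beta z_0)\ge0,\quad\forall x\in Q,\ y\in F(x),\ z\in G(x).$$

The rest follows the argument of Ref. 1. The choice $(y,z)=(y_0,z_0)$ gives $z_0^*(z_0)\ge0$, hence $z_0^*(z_0)=0$. This proves (3). Taking $x=x_0$ and $y=y_0$ in (3), and using $z_0^*\in E^+$, we get (4).

Choose $d_0\in D$ with $y_0^*(d_0)=1$ and put $T_0=z_0^*(\cdot)d_0$. Then, $T_0(E)\subset D$, and $T_0$ vanishes on the set in (4). By (3), $y_0^*$ is nonnegative on

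$$\operatorname{cl}\operatorname{cone}\Big[\bigcup_{x\in Q}\big(F(x)+T_0(G(x))\big)-y_0+D\Big].$$

Since $y_0^*$ is negative on $-D\setminus\{0\}$, statement (ii) follows. □

**Definition 3.2.** The cone $D$ has the multiplier property if statements (i) and (ii) of Theorem 3.1 both hold for every choice of $Z,E,Q,F,G,x_0,y_0,z_0$ such that Assumption (A) and condition (CQ) are satisfied and $(x_0,y_0)$ is Benson properly efficient.

In these terms, Theorem 3.3 of Ref. 1 says that cones with a compact base have the multiplier property.

**Theorem 3.2.** The cone $D$ has the multiplier property if and only if it is a KY-cone.

**Proof.** Sufficiency is contained in Theorem 3.1. For necessity, let $C\in\mathcal C$ have nonempty interior. Put

$$Q=C,\quad F(x)=\{x\},\quad Z=\mathbb R,\quad E=\mathbb R_+,\quad G(x)=\{-1\},$$

and take $x_0=y_0=0$, $z_0=-1$. For $\beta=0$, we have $S=C\times\mathbb R$. So, Assumption (A) and condition (CQ) hold, and $(0,0)$ is Benson properly efficient. By (4), $z_0^*=0$. Then, (3) gives $y_0^*\in C^+\cap D^{+i}$. Apply Proposition 2.1. □

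Combining this theorem with Section 2, we obtain the following result.

**Corollary 3.1.**

(i) In a separable locally convex space, every convex cone $D$ with $0\in D\ne\{0\}$ has the multiplier property.

(ii) In a Banach space with property (C), a closed pointed convex cone has the multiplier property if and only if it has a base.

(iii) The cones of Corollary 2.2 have the multiplier property.

(iv) The positive cone of a nonzero von Neumann algebra, with the norm topology, has the multiplier property if and only if the algebra is $\sigma$-finite.

**Remark 3.1.** By Proposition 2.2, Theorem 3.1 contains Theorem 3.3 of Ref. 1. When $Y$ is normed, Proposition 3.1 shows that it also covers nearly subconvexlike problems under the Slater condition, which is the setting of Refs. 2–4. In Banach spaces, it covers closed convex problems in which neither cone has interior points.

## 4. Necessity of Property (C)

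We now show that the hypothesis on the space in Corollary 3.1(ii) is sharp. Recall that a Markushevich basis of $Y$ is a biorthogonal system whose vectors span a dense subspace and whose functionals separate the points of $Y$.

**Theorem 4.1.** Let $Y$ be a nonzero Banach space. Consider the following statements:

(a) $Y$ has property (C).

(b) Every closed convex cone of $Y$ with a base has the multiplier property.

(c) Every closed convex cone of $Y$ with nonempty interior and a bounded base has the multiplier property.

Then, (a) $\Rightarrow$ (b) $\Rightarrow$ (c). The three statements are equivalent in each of the following cases:

(I) $Y$ has a Markushevich basis.

(II) $Y$ contains an isomorphic copy of $\ell_2(\omega_1;Y)$. This holds if $Y=\ell_2(\Gamma;Y_0)$, where $\Gamma$ is uncountable and $Y_0$ is any Banach space.

(III) PFA holds and $Y$ is arbitrary.

The proof rests on a construction of cones from biorthogonal systems.

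**Definition 4.1.** A biorthogonal system $(w_\alpha,h_\alpha)_{\alpha<\omega_1}\subset Y\times Y^*$ is an obstruction if both families are bounded and the functionals $h_\alpha$ have no common zero in $\operatorname{cl}\operatorname{conv}\{w_\alpha:\alpha<\omega_1\}$.

**Lemma 4.1.** If $Y$ has an obstruction, then statement (c) of Theorem 4.1 fails.

**Proof.** The set $B=\operatorname{cl}\operatorname{conv}\{w_\alpha\}$ is bounded and does not contain $0$. Hence, $D_0=\operatorname{cone}B\cup\{0\}$ is a closed convex cone, and there exists $g\in Y^*$ with $g\ge\|\cdot\|$ on $D_0$. All $h_\alpha$ are nonnegative on $D_0$. Put

$$c=\sup_\alpha\|h_\alpha\|,\qquad\varepsilon=\frac1{2c(1+\|g\|)},\qquad D=\{y:\operatorname{dist}(y,D_0)\le\varepsilon h_0(y)\}.$$

Then, $D$ is a closed convex cone containing $D_0$, and $w_0\in\operatorname{int}D$. For $d\in D$, we have $h_0(d)\ge0$ and

$$g(d)-\|d\|\ge-(1+\|g\|)\operatorname{dist}(d,D_0)\ge-\|d\|/2,\tag{6}$$

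$$h_0(d)+h_\alpha(d)\ge h_0(d)-c\operatorname{dist}(d,D_0)\ge h_0(d)/2.\tag{7}$$

By (6), $\{d\in D:g(d)=1\}$ is a bounded base of $D$.

Consider the continuous sublinear function

$$p(y)=\sup_\alpha\max\{0,\ h_0(y)+h_\alpha(y)\}.$$

By (7), it vanishes on $-D$. Let $d\in D\setminus\{0\}$. If $h_0(d)>0$, then $p(d)>0$. If $h_0(d)=0$, then $d\in\operatorname{cone}B$, so some $h_\alpha(d)$ is positive and again $p(d)>0$. Thus, $p$ is a $D$-gauge.

Let $f\le p$ be linear. For every nonempty finite set $I$ of nonzero countable ordinals,

$$\sum_{\alpha\in I}f(w_\alpha)\le p\Big(\sum_{\alpha\in I}w_\alpha\Big)=1.$$

So, $f(w_\alpha)>0$ for at most countably many $\alpha$, and $f\notin D^{+i}$. By Theorem 3.2, $D$ does not have the multiplier property. □

For a bounded set $W\subset Y^*$, let $[W]$ be the union of the closures of the countable subsets of $W$. We call $W$ countably closed if $[W]=W$. The set $[W]$ is always countably closed, and it is convex when $W$ is convex.

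**Lemma 4.2.** If $Y$ does not have property (C), then there exists a countably closed convex subset $A$ of the unit sphere of $Y^*$ such that:

(i) every countable subset of $Y$ is annihilated by some $f\in A$;

(ii) for every countable $A'\subset A$ and every $\eta\in(0,1)$, there exists a unit vector $x$ with $f(x)>1-\eta$ for all $f\in A'$.

**Proof.** By Theorem 1.1 and a translation, there exists a bounded convex set $A_0\subset Y^*$ with $0\in\operatorname{cl}A_0$ and $0\notin A_1:=[A_0]$.

Let $\Sigma=\{y_1,y_2,\dots\}\subset Y$. Choose $f_n\in A_0$ with $|f_n(y_j)|<1/n$ for $j\le n$. A cluster point of $(f_n)$ shows that $A_1\cap\Sigma^\perp\ne\emptyset$. The norm attains its minimum $r(\Sigma)$ on this set, at a cluster point of a minimizing sequence. Hence, $r(\Sigma)>0$.

The function $r$ is bounded and increases with $\Sigma$. So, it attains its supremum $r_0$ over all countable sets at some $\Sigma_0$, namely the union of a maximizing sequence. Put

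$$A=\{f/r_0:f\in A_1\cap\Sigma_0^\perp,\ \|f\|\le r_0\}.$$

This set is convex and countably closed, and all its elements have norm one. Statement (i) follows from $r(\Sigma\cup\Sigma_0)=r_0$.

The rational convex combinations of $A'$ form a countable subset of $A$. So, the compact set $\operatorname{cl}\operatorname{conv}A'$ lies in $A$. Separating it strictly from the dual ball of radius $1-\eta$, we get (ii). □

The next lemma is the only place where PFA is used. PFA states that, for every proper partial order and every family of $\aleph_1$ dense subsets of it, some filter meets all of them. A partial order $\mathbb P$ is proper if the following holds for large regular $\lambda$ and all countable $\mathfrak M\prec H(\lambda)$ containing $\mathbb P$ and finitely many fixed parameters: each element of $\mathbb P\cap\mathfrak M$ has an extension $q_0$ such that, for each dense $\mathcal D\in\mathfrak M$, every extension of $q_0$ is compatible with an element of $\mathcal D\cap\mathfrak M$. See Ref. 20, Chapter 31.

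We use the method of models as side conditions (Ref. 21), together with a maximal filter of countably closed sets, as in the work on countable tightness surrounding Ref. 22. Another application of PFA to property (C) is given in Ref. 23. The additional ingredient here is the bound (8) on the variation.

**Lemma 4.3.** Assume PFA, and let $A$ be as in Lemma 4.2. Then, there exist unit vectors $x_\alpha\in Y$ and functionals $f_\alpha\in A$, $\alpha<\omega_1$, such that $f_\gamma(x_\alpha)=0$ for $\gamma>\alpha$ and

$$|1-f_{\gamma_m}(x_\alpha)|+\sum_{i<m}|f_{\gamma_{i+1}}(x_\alpha)-f_{\gamma_i}(x_\alpha)|\le1/2\tag{8}$$

whenever $\gamma_1<\dots<\gamma_m\le\alpha$.

**Proof.** *Step 1. Traces.* By Lemma 4.2(i), the sets $A\cap\{y\}^\perp$, $y\in Y$, have the finite intersection property. Extend them to a maximal family $\mathcal F$ of countably closed subsets of $A$ with this property. Then, $\mathcal F$ is closed under finite intersections. Call $W\subset A$ large if it meets every member of $\mathcal F$. By maximality, $[W]\in\mathcal F$ for every large $W$.

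Fix a sufficiently large regular cardinal $\theta$. By a model we mean a countable $N\prec H(\theta)$ having the Banach space $Y$, $A$, and $\mathcal F$ as elements. Put

$$\operatorname{Tr}(N)=\bigcap_{\Phi\in\mathcal F\cap N}\operatorname{cl}(\Phi\cap N).$$

This set is nonempty, by elementarity and compactness. It is contained in each $\Phi\in\mathcal F\cap N$, since $\Phi$ is countably closed. Every $f\in\operatorname{Tr}(N)$ has the following properties:

(T1) $f\in A$, and $f$ vanishes on $Y\cap N$.

(T2) If $W\in N$ and $f\in W\subset A$, then $W$ is large.

(T3) If $W\in N$ is large, then $f\in\operatorname{cl}(W\cap N)$.

Property (T1) holds because $A\cap\{y\}^\perp\in\mathcal F\cap N$ for $y\in Y\cap N$. If (T2) failed, elementarity would give $\Phi\in\mathcal F\cap N$ disjoint from $W$, although $f\in\Phi$. In (T3), we have $[W]\in\mathcal F\cap N$. Each point of $[W]\cap N$ is in the closure of a countable subset of $W$ which belongs to $N$ and is therefore contained in $N$. Thus, $[W]\cap N\subset\operatorname{cl}(W\cap N)$, and (T3) follows.

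*Step 2. The partial order.* A node is a triple $(N,f,x)$, where $N$ is a model, $f\in\operatorname{Tr}(N)$, and $x\in Y$ is a unit vector. Let $\mathbb P$ consist of the finite sets of nodes which can be listed as $(N_i,f_i,x_i)$, $i=1,\dots,m$, so that each node belongs to the model of every later node and

$$|1-f_j(x_j)|+\sum_{i<j}|f_{i+1}(x_j)-f_i(x_j)|<1/2,\quad j=1,\dots,m.\tag{9}$$

We order $\mathbb P$ by reverse inclusion. By the triangle inequality, subsets of elements of $\mathbb P$ belong to $\mathbb P$.

If $s\in\mathbb P$ has $m$ nodes and belongs to a model $N$, then $s$ can be extended by a last node $(N,f,x)$. Indeed, take any $f\in\operatorname{Tr}(N)$. By Lemma 4.2(ii), choose a unit vector $x$ at which $f_1,\dots,f_m,f$ all exceed $1-1/(2m+2)$. Each of the $m+1$ terms in the new inequality (9) is then less than $1/(2m+2)$.

In particular, for each $\xi<\omega_1$, the set $\mathcal D_\xi$ of elements of $\mathbb P$ with a model containing $\xi$ is dense.

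*Step 3. Properness.* Let $\lambda$ be large, and let $\mathfrak M\prec H(\lambda)$ be countable and contain $Y,A,\mathcal F,\theta,\mathbb P$. Let $s\in\mathbb P\cap\mathfrak M$. Then, $N=\mathfrak M\cap H(\theta)$ is a model, and Step 2 gives an extension $q_0=s\cup\{(N,f,x)\}$.

Let $\mathcal D\in\mathfrak M$ be dense and let $q$ extend $q_0$. We may assume that $q\in\mathcal D$. Let $q'\in N$ be the part of $q$ preceding $(N,f,x)$. List the remaining nodes as $(N_j,f_j,x_j)$, $j=1,\dots,n$, so that $N_1=N$ and $f_1=f$.

Let $\mathcal T_n$ be the set of all $(g_1,\dots,g_n)\in A^n$ such that some element of $\mathcal D$ consists of $q'$ followed by $n$ nodes with functionals $g_1,\dots,g_n$. For $k=n-1,\dots,0$, put

$$\mathcal T_k=\big\{t\in A^k:\{g\in A:(t,g)\in\mathcal T_{k+1}\}\text{ is large}\big\}.$$

All these sets belong to $\mathfrak M\cap H(\theta)=N$.

Clearly, $(f_1,\dots,f_n)\in\mathcal T_n$. Suppose that $(f_1,\dots,f_{k+1})\in\mathcal T_{k+1}$. The set $\{g:(f_1,\dots,f_k,g)\in\mathcal T_{k+1}\}$ belongs to $N_{k+1}$ and contains $f_{k+1}$. By (T2), it is large, so $(f_1,\dots,f_k)\in\mathcal T_k$. By downward induction, the empty sequence belongs to $\mathcal T_0$.

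Choose $\varepsilon>0$ so small that the inequalities (9) for $q$ remain true when $2n\varepsilon$ is added to their left-hand sides. Put

$$U=\{g\in Y^*:|(g-f)(x_j)|<\varepsilon,\ j=1,\dots,n\}.$$

If $k<n$ and $t\in\mathcal T_k\cap N$, then the set $\{g:(t,g)\in\mathcal T_{k+1}\}$ is large and belongs to $N$. By (T3), it meets $U\cap N$. So, we can choose successively $g_1,\dots,g_n\in U\cap N$ with $(g_1,\dots,g_n)\in\mathcal T_n$. By elementarity, this membership is witnessed by some $r\in\mathcal D\cap\mathfrak M$.

We claim that $r\cup q\in\mathbb P$. The nodes of $r$ belong to $N$, so they precede $(N_1,f_1,x_1)$, and their inequalities (9) are unchanged. In the inequality for $x_j$, the functionals $g_1,\dots,g_n$ are inserted immediately before $f$. This increases the left-hand side by at most

$$\varepsilon+2(n-1)\varepsilon+\varepsilon=2n\varepsilon.$$

The claim follows. Thus, $q$ is compatible with $r\in\mathcal D\cap\mathfrak M$, and $\mathbb P$ is proper.

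*Step 4. Application of PFA.* Take a filter meeting all $\mathcal D_\xi$, and consider the nodes occurring in it. Any finite set of them belongs to $\mathbb P$. Their ordinals $N\cap\omega_1$ are distinct and unbounded in $\omega_1$. List the nodes as $(N_\alpha,f_\alpha,x_\alpha)$, $\alpha<\omega_1$, in the increasing order of these ordinals. For $\gamma>\alpha$, we have $x_\alpha\in N_\gamma$, so $f_\gamma(x_\alpha)=0$ by (T1). Finally, (8) follows from (9) and the triangle inequality. □

**Lemma 4.4.** If $Y$ has a system $(x_\alpha,f_\alpha)$ as in Lemma 4.3, then $Y$ has an obstruction.

**Proof.** By (8), each function $\gamma\mapsto f_\gamma(x_\alpha)$ has bounded variation on $\omega_1$. So, it has a left limit at each limit ordinal. For a limit ordinal $\delta>0$, let $g_\delta$ be a cluster point of the net $(f_\gamma)_{\gamma<\delta}$. For all other $\delta$, put $g_\delta=f_\delta$.

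The function $\phi_\alpha(\gamma)=g_\gamma(x_\alpha)$ is continuous in the order topology of $\omega_1$ and vanishes for $\gamma>\alpha$. Approximating limit ordinals from the left, we see that (8) remains true with $g$ in place of $f$. Therefore, the numbers $a_{\alpha\beta}=\phi_\alpha(\beta)-\phi_\alpha(\beta+1)$ satisfy

$$|1-a_{\alpha\alpha}|+\sum_{\beta\ne\alpha}|a_{\alpha\beta}|\le1/2.\tag{10}$$

By continuity and transfinite induction on $\delta\ge\gamma$, we have $\phi_\alpha(\gamma)-\phi_\alpha(\delta)=\sum_{\gamma\le\beta<\delta}a_{\alpha\beta}$. Taking $\delta>\alpha$, we get

$$g_\gamma(x_\alpha)=\sum_{\beta\ge\gamma}a_{\alpha\beta}.\tag{11}$$

Let $e_\alpha$ be the unit vectors of $\ell_1(\omega_1)$. Define bounded operators $R:\ell_1(\omega_1)\to\ell_1(\omega_1)$ and $\Lambda:\ell_1(\omega_1)\to Y$ by

$$Re_\alpha=(a_{\alpha\beta})_\beta,\qquad\Lambda e_\alpha=x_\alpha.$$

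By (10), $\|R-\mathrm{Id}\|\le1/2$, so $R$ is invertible. By (11), $g_\gamma(\Lambda\xi)=\sum_{\beta\ge\gamma}(R\xi)_\beta$ for every $\xi\in\ell_1(\omega_1)$. Hence, the vectors $w_\alpha=\Lambda R^{-1}e_\alpha$ have norm at most $2$ and satisfy

$$g_\gamma(w_\alpha)=1\ \text{ for }\gamma\le\alpha,\qquad g_\gamma(w_\alpha)=0\ \text{ for }\gamma>\alpha.$$

With $h_\alpha=g_\alpha-g_{\alpha+1}$, we obtain a bounded biorthogonal system.

Let $y\in\operatorname{cl}\operatorname{conv}\{w_\alpha\}$. The function $\gamma\mapsto g_\gamma(y)$ is the uniform limit of a sequence of convex combinations of indicator functions of intervals $[0,\alpha]$. So, it is continuous, equals $1$ at $0$, and vanishes eventually. If all $h_\alpha(y)$ were zero, this function would be constant by transfinite induction, which is impossible. □

**Proof of Theorem 4.1.** Corollary 2.1 and Theorem 3.2 give (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is trivial. Suppose now that $Y$ does not have property (C). By Lemma 4.1, it suffices to find an obstruction in each of the three cases.

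*Case (I).* Let $(y_i,y_i^*)_{i\in I}$ be a Markushevich basis, and call $\{i:g(y_i)\ne0\}$ the support of $g\in Y^*$. It is known that some $g$ has uncountable support (see Ref. 14); we recall the argument.

Suppose that all supports are countable. Let $A\subset Y^*$ be bounded and let $f\in\operatorname{cl}A$. Starting with the support $I_0$ of $f$, choose countable sets $A_n\subset A$ and $I_{n+1}\supset I_n$ such that $A_n$ approximates $f$ pointwise on $\{y_i:i\in I_n\}$, and $I_{n+1}$ contains the supports of all elements of $A_n$. Then, $f\in\operatorname{cl}\bigcup_nA_n$. By Theorem 1.1, $Y$ has property (C), a contradiction.

Take $g$ with uncountable support, and rescale the system so that $g(y_i)=1$ on this support. There are $\aleph_1$ such indices for which $\|y_i\|$ and $\|y_i^*\|$ have a common bound. The closed convex hull of the corresponding vectors lies in $\{g=1\}$, so it does not contain $0$. The functionals with other indices vanish on this hull. Since the whole family $(y_i^*)$ separates points, the selected subsystem is an obstruction.

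*Case (II).* Here, $Y$ contains a copy of $\tilde Y=\ell_2(\mathbb N;Y)\times\ell_2(\omega_1)$. By the Hahn–Banach theorem, it suffices to find an obstruction in $\tilde Y$. Using parts (i) and (ii) of Lemma 4.2 in turn, choose recursively $f_\alpha\in A$ and unit vectors $x_\alpha^k$, $k\ge1$, such that

$$f_\gamma(x_\alpha^k)>1-2^{-k}\ \text{ for }\gamma\le\alpha,\qquad f_\gamma(x_\alpha^k)=0\ \text{ for }\gamma>\alpha.\tag{12}$$

Put $w_\alpha=((2^{-k}x_\alpha^k)_k,e_\alpha)$, where $e_\alpha$ are the unit vectors of $\ell_2(\omega_1)$. Let $h_\alpha$ be the $\alpha$th coordinate of the second component. This is a bounded biorthogonal system.

Suppose that all $h_\alpha$ vanish at some point of $\operatorname{cl}\operatorname{conv}\{w_\alpha\}$. Then, there are finitely supported probability measures $\mu_n$ on $\omega_1$ and vectors $x^k\in Y$ such that

$$\mu_n(\{\alpha\})\to0,\quad\forall\alpha,\qquad\qquad\sum_\alpha\mu_n(\{\alpha\})x_\alpha^k\to x^k,\quad\forall k.$$

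All the supports lie in $[0,\sigma)$ for some $\sigma<\omega_1$. Passing to a subsequence, we may assume that $t(\gamma)=\lim_n\mu_n([\gamma,\omega_1))$ exists for all $\gamma\le\sigma$. We have $t(0)=1$, $t(\sigma)=0$, and $t(\gamma+1)=t(\gamma)$ for $\gamma<\sigma$. So, the least $\delta$ with $t(\delta)<1$ is a nonzero limit ordinal.

Let $f$ be a cluster point of the net $(f_\gamma)_{\gamma<\delta}$. For $\gamma<\delta$, relations (12) and $t(\gamma)=1$ give $f_\gamma(x^k)\ge1-2^{-k}$. Hence, $f(x^k)\ge1-2^{-k}$. On the other hand, $\|f\|\le1$ and $f(x_\alpha^k)=0$ for $\alpha<\delta$, so $f(x^k)\le t(\delta)$. Letting $k\to\infty$, we get $t(\delta)\ge1$, a contradiction.

*Case (III).* Apply Lemmas 4.2–4.4. □

**Remark 4.1.** By Proposition 2.1 and Theorem 3.2, Theorem 4.1 also concerns the Banach spaces for which the Kreps–Yan theorem is valid in the sense of Ref. 10. Under PFA, these are exactly the spaces with property (C). PFA is consistent relative to the existence of a supercompact cardinal (Ref. 20). Granted this consistency, one cannot prove in ZFC that some Banach space satisfies (b) without satisfying (a). We have not decided whether (c) $\Rightarrow$ (a) holds in ZFC for every Banach space.

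**Remark 4.2.** In Theorem 3.2 and Lemma 4.1, it is statement (i) of Theorem 3.1 that is shown to fail. No necessity is claimed for statement (ii) taken alone.
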